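# Short proofs of the limit theorems for queueing with neighbours

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles are placed one at a time on a cycle of $M$ sites, each at a uniformly chosen site among those whose neighbourhood holds the fewest particles. We give short proofs of the two theorems of Shcherbakov and Volkov on this process. For asymmetric neighbourhoods, the key observation is that every flat profile lying above the current one can be reached. For symmetric neighbourhoods and $M\ge4$, we first show that the set of minimal sites, observed whenever the minimum rises, is eventually constant. One random walk argument then identifies its possible values.

**Keywords:** cooperative sequential adsorption, growth process, queueing, random walk

**AMS subject classification:** Primary 60J10; Secondary 60F17, 60G17

## 1 Introduction

Arrange the sites of $\mathcal M=\{1,\dots,M\}$ in a cycle, so that indices are read modulo $M$, and attach a neighbourhood $U_i$ to each site $i$. Write $\xi_i(t)$ for the number of particles at $i$ at time $t\in\mathbb Z_+$, the initial configuration $\xi(0)\in\mathbb Z_+^M$ being arbitrary. The *potential* of $i$ and the minimal potential are
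$$u_i(t)=\sum_{j\in U_i}\xi_j(t),\qquad m(t)=\min_{i\in\mathcal M}u_i(t).$$
At each step one particle is added, at a site drawn uniformly from $\{i:u_i(t)=m(t)\}$. The interaction is called *asymmetric* if $U_i=\{i,i+1\}$ and *symmetric* if $U_i=\{i-1,i,i+1\}$.

This Markov chain was analysed by Shcherbakov and Volkov (2009b), cited below as [SV]. It is the limit as $\beta\to0$ of the model of Shcherbakov and Volkov (2009a), in which site $i$ is chosen with probability proportional to $\beta^{u_i(t)}$. That model is a form of cooperative sequential adsorption; see Evans (1993) for the physical background. Later work by Costa et al. (2018) and by Menshikov and Shcherbakov (2020) deals with attractive interaction, $\beta>1$. The survey by Shcherbakov (2023) refers to [SV] for allocation at minimal potential, and we know of no other proof of the two theorems of [SV].

Our aim is to prove both theorems more simply. The original proofs follow the evolution of a number of local patterns of potentials. In the asymmetric case we replace all of this analysis by a comparison with a target configuration (Proposition 3.1). The comparison is similar in spirit to the least action principle for sandpiles; see Fey, Levine and Peres (2010). In the symmetric case [SV] eliminate four patterns in turn. We eliminate only one, and observe that this already freezes the set of minimal sites. The other three exclusions then become a single condition on the drift of a random walk.

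Several ideas are retained from [SV]:

- the renewal argument for the Brownian limit;
- observing the process at the times when $m(t)$ increases;
- counting isolated minima (their Propositions 4.4 and 4.5);
- the linear constraint for $M$ divisible by $3$ (their Proposition 4.1);
- the recurrence of a random walk, which they apply to one particular pattern (their Proposition 4.8).

No result of [SV] is assumed.

## 2 Results

**Theorem 2.1.** *Let $U_i=\{i,i+1\}$ and $N=\sum_i\xi_i(0)$. There is an almost surely finite time $\tau_0$, equal to $0$ for the empty initial configuration, such that for all $t\ge\tau_0$ and $i\in\mathcal M$*
$$|\xi_i(t)-\xi_{i+2}(t)|\le2 \tag{2.1}$$
*and*
$$\xi_i(t)=\frac{t+N}{M}+\eta_i(t)+\begin{cases}0,&M\text{ odd},\\(-1)^iZ(t),&M\text{ even},\end{cases}\qquad|\eta_i(t)|\le M. \tag{2.2}$$
*Here $Z(t)=M^{-1}\sum_j(-1)^j\xi_j(t)$. For even $M$ there is a $\sigma>0$ such that the process $Z(\lfloor sn\rfloor)/(\sigma\sqrt n)$, $s\ge0$, converges weakly to standard Brownian motion as $n\to\infty$.*

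Call $x\in\mathbb R^M$ a *limiting configuration* if, for some initial configuration, $\xi(t)/t\to x$ with positive probability.

**Theorem 2.2.** *Let $U_i=\{i-1,i,i+1\}$ and $M\ge4$. Almost surely $\xi(t)/t$ converges to one of finitely many limiting configurations. These are exactly the vectors $x$ such that, for some $\alpha>0$:*

* **(a)** *every $x_i$ lies in $\{0,\alpha/2,\alpha\}$, and $\sum_ix_i=1$;*
* **(b)** *no three consecutive coordinates vanish;*
* **(c)** *$x_i=\alpha/2$ implies $(x_{j-3},\dots,x_{j+2})=(\alpha,0,\alpha/2,\alpha/2,0,\alpha)$ for $j=i$ or $j=i+1$;*
* **(d)** *$x_i=\alpha$ implies $x_{i-1}=x_{i+1}=0$;*
* **(e)** *if $3\mid M$, then each residue class modulo $3$ contains an $i$ with $x_i=0$.*

*Almost surely, site $i$ receives infinitely many particles if and only if the limit has $x_i>0$. If $\xi(0)=0$, then almost surely no two adjacent coordinates of the limit vanish.*

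These are Theorems 2.1 and 2.2 of [SV], with two implicit conventions made explicit.

First, [SV] state (2.2) with $t/M$ and the bound $2M$, and their proof takes $N=0$. Summing (2.2) over $i$ shows that $N$ must be included if the bound on $\eta_i$ is to hold for all initial configurations.

Second, the condition $M\ge4$, which matches the tables in [SV], is necessary. For $M\le3$ every symmetric neighbourhood is the whole of $\mathcal M$. The particles are then placed independently and uniformly, and the limit $(1/M,\dots,1/M)$ does not satisfy (a)–(d).

## 3 Asymmetric interaction

The case $M=1$ is trivial, so let $M\ge2$. Inequalities between vectors are coordinatewise.

**Proposition 3.1.** *Let $y\in\mathbb Z_+^M$ be such that $y_i+y_{i+1}$ does not depend on $i$. Then from any configuration $\xi\le y$ the process reaches $y$ with positive probability.*

*Proof.* Suppose that the deficit $d=y-\xi\ge0$ is non-zero. The sites of minimal potential are those $k$ which maximize $d_k+d_{k+1}$, and this maximum is positive. Take such a $k$. If $d_k=0$, then $d_{k+1}$ equals the maximum, so $k+1$ is also a maximizer and $d_{k+1}>0$. Thus some site of minimal potential has a positive deficit. Adding a particle there preserves $d\ge0$ and lowers $\sum_id_i$ by one. The claim follows by induction. ∎

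Put
$$D_i(t)=u_i(t)-u_{i+1}(t)=\xi_i(t)-\xi_{i+2}(t).$$
The vector $D(t)$ determines the sites of minimal potential, and is therefore a Markov chain.

**Proposition 3.2.** *For every initial configuration, the first time $t\ge1$ at which $D(t)=0$ has an exponential tail. If $D(s)=0$, then $u_i(t)\le m(t)+2$ for all $i$ and all $t\ge s$.*

*Proof.* The coordinate $D_i$ can increase only by one, and only when a particle is added at $i$, which requires $D_i\le0$. Hence
$$D_i(t)\le\max\{D_i(s),1\},\qquad t\ge s. \tag{3.1}$$
Since $\sum_iD_i=0$, only finitely many states are accessible from $D(0)$. Each of them leads to $0$ in one or more steps, by Proposition 3.1 with a large constant vector $y$. So there are $K$ and $\varepsilon>0$ such that, from each of these states, the chain visits $0$ in the next $K$ steps with probability at least $\varepsilon$. This gives the exponential tail.

Now let $D(s)=0$. The potential $u_i$ increases only when a particle is added at $i$ or $i+1$. Just before such a step, either $u_i=m$ or, by (3.1), $u_i\le u_{i+1}+1=m+1$. As $m$ never decreases, the inequality $u_i\le m+2$ is preserved. ∎

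*Proof of Theorem 2.1.* Let $\tau_0<\tau_1<\cdots$ be the times at which $D=0$. By Proposition 3.2 they are almost surely finite, and (2.1) holds for $t\ge\tau_0$.

Let $C_i$ be the set of sites that can be reached from $i$ by steps of $\pm2$. At most $M/2$ steps are needed, so for $t\ge\tau_0$ the height $\xi_i(t)$ is within $M$ of the average height on $C_i$. For odd $M$ we have $C_i=\mathcal M$, and the average is $(t+N)/M$. For even $M$ the set $C_i$ is the parity class of $i$, and the average is $(t+N)/M+(-1)^iZ(t)$. This proves (2.2).

Let $M$ be even. By the strong Markov property the pairs
$$(\ell_k,\zeta_k)=\bigl(\tau_k-\tau_{k-1},\ Z(\tau_k)-Z(\tau_{k-1})\bigr),\qquad k\ge1,$$
are i.i.d., with a law that does not depend on $\xi(0)$. Moreover $|\zeta_k|\le\ell_k$, and $\ell_k$ has an exponential tail. Rotation by one site preserves the dynamics and the state $D=0$, and changes the sign of $Z$. Hence $\mathbb E\zeta_1=0$. By Proposition 3.1 the empty configuration leads to $(0,1,\dots,0,1)$, where $D=0$ and $Z=1/2$. Hence $\rho^2=\mathbb E\zeta_1^2\in(0,\infty)$.

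By Donsker's theorem, $Z(\tau_{\lfloor sn\rfloor})/\sqrt n$ converges weakly to $\rho B(s)$, where $B$ is standard Brownian motion. Put $\mu=\mathbb E\ell_1$ and $\nu(t)=\min\{k:\tau_k\ge t\}$. By the strong law, $\nu(\lfloor sn\rfloor)/n\to s/\mu$ locally uniformly, almost surely. Weak convergence to a continuous process is preserved under random time changes that converge locally uniformly to a deterministic continuous one (Billingsley, 1999, Section 14). Therefore $Z(\tau_{\nu(\lfloor sn\rfloor)})/\sqrt n$ converges weakly to $\rho B(s/\mu)$. Finally, the exponential tail gives
$$|Z(t)-Z(\tau_{\nu(t)})|\le\tau_0+\max_{k\le t}\ell_k=O(\log t)\quad\text{almost surely}.$$
The theorem follows with $\sigma=\rho/\sqrt\mu$. ∎

## 4 Symmetric interaction

Throughout this section $M\ge4$. Let $t_0=0$, and let $t_1<t_2<\cdots$ be the times at which $m(t)$ increases. The steps leading from $t_n$ to $t_{n+1}$ form *round $n$*. Let $I_n$ be the set of sites that receive a particle in this round, and put
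$$v_i(n)=u_i(t_n)-m(t_n)\ge0,\qquad L_n=\{i:v_i(n)=0\}.$$

At the start of round $n$ the available sites are those of $L_n$. A particle at $k$ makes all of $U_k$ unavailable, and the round ends when no available site is left. So $I_n$ is a maximal set of pairwise non-adjacent sites of $L_n$, and each of its sites receives exactly one particle. Given the past, any set $J$ of pairwise non-adjacent sites of $L_n$ is contained in $I_n$ with probability at least $M^{-|J|}$, because its sites may be chosen first.

The sites of $I_n$ finish the round with potential $m(t_n)+1$. Hence $m(t_{n+1})=m(t_n)+1$, and
$$v_i(n+1)=v_i(n)+|I_n\cap U_i|-1. \tag{4.1}$$
We read off two rules.

* **(R1)** $I_n\subseteq L_{n+1}$.
* **(R2)** In round $n$, the value $v_i$ does not decrease if a neighbour of $i$ is in $I_n$. It increases if and only if both neighbours are in $I_n$.

A *singleton* of a set $\Lambda\subseteq\mathcal M$ is a site of $\Lambda$ with neither neighbour in $\Lambda$. Call a non-empty set $\Lambda$ *sparse* if it contains no three consecutive sites, so that it splits into singletons and *pairs* of adjacent sites. Call it *stable* if it is sparse and every site outside it is adjacent to one of its singletons. For sparse $\Lambda$ define
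$$p_i=\begin{cases}1,&i\text{ is a singleton of }\Lambda,\\1/2,&i\text{ belongs to a pair of }\Lambda,\\0,&i\notin\Lambda,\end{cases}\qquad x(\Lambda)=\frac{(p_1,\dots,p_M)}{p_1+\dots+p_M}.$$

**Proposition 4.1.** *Almost surely there is a sparse set $L$ such that $L_n=L$ for all large $n$.*

*Proof.* A singleton of $L_n$ must belong to $I_n$, so by (R1) and (R2) it is a singleton of $L_{n+1}$. The number $Q_n$ of singletons of $L_n$ is therefore non-decreasing.

Suppose that $L_n$ is not sparse. If $L_n\ne\mathcal M$, choose $k$ with $k-1\notin L_n$ and $k,k+1,k+2\in L_n$. On the event $\{k,k+2\}\subseteq I_n$, the site $k$ becomes a new singleton.

If $L_n=\mathcal M$, take any $k$. On the same event we have $v_{k+1}(n+1)>0$, and $k-2\in L_{n+1}$ because $k-1\notin I_n$. If in addition $\{k-2,k\}\subseteq I_{n+1}$, then $k$ is a singleton of $L_{n+2}$.

In both cases a new singleton appears within two rounds with conditional probability at least $M^{-4}$. Hence
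$$\sum_n\mathbb P(L_n\text{ is not sparse})\le M^4\sum_n\mathbb E(Q_{n+2}-Q_n)\le2M^5.$$
By the Borel–Cantelli lemma, $L_n$ is sparse for all large $n$. When $L_n$ is sparse, none of its sites has both neighbours in $I_n$, so $L_n\subseteq L_{n+1}$ by (R2). An increasing sequence of subsets of $\mathcal M$ is eventually constant. ∎

**Proposition 4.2.** *Almost surely $L$ is stable and $\xi(t)/t\to x(L)$.*

*Proof.* Fix a sparse set $\Lambda$. If $L_n=\Lambda$, then, given the past, $I_n$ consists of all the singletons of $\Lambda$ and one site from each pair, selected by independent fair coins. Put $J_n=I_n$ when $L_n=\Lambda$, and otherwise let $J_n$ be a fresh sample from the same distribution. Then the sets $J_n$ are i.i.d. with $\mathbb P(i\in J_n)=p_i$. On the event $\{L=\Lambda\}$ we have $I_n=J_n$ for all large $n$.

On this event the strong law gives $\xi_i(t_n)/n\to p_i$, and hence $t_n/n\to\sum_jp_j$. Since a round lasts at most $M$ steps, $\xi(t)/t\to x(\Lambda)$.

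Suppose that some $i\notin\Lambda$ is adjacent to no singleton, so that $p_{i-1},p_{i+1}\le1/2$. The i.i.d. variables $|J_n\cap U_i|-1$ take values in $\{-1,0,1\}$ and have mean $p_{i-1}+p_{i+1}-1\le0$. They equal $-1$ with probability at least $1/4$, since $i-1$ and $i+1$ cannot form a pair when $M\ge4$. The random walk with these steps is almost surely unbounded below. By (4.1), on $\{L=\Lambda\}$ its steps eventually coincide with those of the non-negative sequence $v_i(n)$. Hence $\mathbb P(L=\Lambda)=0$. ∎

**Proposition 4.3.** *Let $\Lambda$ be stable. If $L_n=\Lambda$ for some $n$, then $L=\Lambda$. An initial configuration with $\mathbb P(L=\Lambda)>0$ exists if and only if either $3\nmid M$ or each residue class modulo $3$ has a site outside $\Lambda$.*

*Proof.* Let $L_n=\Lambda$. Since $\Lambda$ is sparse, $\Lambda\subseteq L_{n+1}$. Every site outside $\Lambda$ is adjacent to a singleton, which belongs to $I_n$, so by (R2) it stays outside. Thus $L_{n+1}=\Lambda$, and the first assertion follows.

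If $3\mid M$, the sum of the potentials over any residue class is the total number of particles. So the three class sums of $v(n)$ are equal. When $L_n=\Lambda$ they are positive, because $\Lambda\ne\mathcal M$. Hence the condition is necessary.

Conversely, assume the condition. Choose $w\in\mathbb Q^M$ to be zero on $\Lambda$ and positive elsewhere. If $3\mid M$, rescale $w$ on each residue class so that the class sums are equal. Let $A$ be the symmetric matrix given by $(Az)_i=z_{i-1}+z_i+z_{i+1}$. If $Az=0$, then $z_{i+3}=z_i$ for all $i$ and $z_1+z_2+z_3=0$. Such a $z$ vanishes if $3\nmid M$, and is orthogonal to $w$ if $3\mid M$.

So $w$ is orthogonal to the kernel of $A$, and therefore $w=Ay$ for some $y\in\mathbb Q^M$. Take positive integers $a,b$ for which all the numbers $\xi_i(0)=ay_i+b$ lie in $\mathbb Z_+$. Then $u_i(0)=aw_i+3b$. Hence $L_0=\Lambda$, and so $L=\Lambda$. ∎

*Proof of Theorem 2.2.* Conditions (a)–(d) say precisely that $x=x(\Lambda)$ for a stable $\Lambda$. Indeed, if $\Lambda$ is stable, then $x(\Lambda)$ satisfies (a) and (d) with $\alpha=1/\sum_jp_j$. Each of its zeros is adjacent to an $\alpha$, which gives (b) and (c). Conversely, (a), (c) and (d) show that the support $\Lambda$ of $x$ is sparse and that $x=x(\Lambda)$. By (b) each zero has a positive neighbour. If that neighbour is $\alpha/2$, then by (c) the other one is $\alpha$. So $\Lambda$ is stable.

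Condition (e) is the condition of Proposition 4.3. Propositions 4.2 and 4.3 therefore give the convergence and the description of the limiting configurations, which are finite in number. Sites in $L$ have $x_i>0$ and so receive infinitely many particles. Sites outside $L$ have $x_i=0$ and receive finitely many, because $I_n\subseteq L_n=L$ for large $n$.

Finally, let $\xi(0)=0$, so that $L_0=\mathcal M$. If a site leaves $L_n$ in round $n$, then both its neighbours lie in $I_n\subseteq L_{n+1}$, by (R2) and (R1). By induction, no two adjacent sites are ever both outside $L_n$. This proves the last assertion. ∎

## References

Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd edn. Wiley, New York.

Costa, M., Menshikov, M., Shcherbakov, V., and Vachkovskaia, M. (2018). Localisation in a growth model with interaction. *J. Stat. Phys.* **171**, 1150–1175.

Evans, J. W. (1993). Random and cooperative sequential adsorption. *Rev. Mod. Phys.* **65**, 1281–1329.

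Fey, A., Levine, L., and Peres, Y. (2010). Growth rates and explosions in sandpiles. *J. Stat. Phys.* **138**, 143–159.

Menshikov, M., and Shcherbakov, V. (2020). Localisation in a growth model with interaction. Arbitrary graphs. *ALEA Lat. Am. J. Probab. Math. Stat.* **17**, 473–489.

Shcherbakov, V. (2023). Probabilistic models motivated by cooperative sequential adsorption. arXiv:2312.13731.

Shcherbakov, V., and Volkov, S. (2009a). Stability of a growth process generated by monomer filling with nearest-neighbour cooperative effects. arXiv:0905.0835.

[SV] Shcherbakov, V., and Volkov, S. (2009b). Queueing with neighbours. arXiv:0907.1826.
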